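# Permanent Plateaus for In-context $n$-grams: Three Missing Tokens Can Trap a Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context $n$-grams pause at $k$-gram estimators with $k<n$. Varre, Yüce and Flammarion (2025) showed that, for a simplified two-layer transformer, the gradient at these estimators vanishes in the limit of long sequences and large weights. We ask how much more can be true. For every $k$, we construct a prior under which the $k$-gram estimator is a *strict local minimum* of the population cross-entropy at finite length, among all predictors that the model can express with any number of first-layer heads. A barrier of at least inverse polynomial height surrounds it. Gradient flow started nearby never improves on it, although the model can do better by a constant. For $k=1$, this happens from every sufficiently small initialization. In our examples, three older tokens must be read together before they help. We prove that three is the threshold: when one or two tokens suffice, there is a monotone path off the plateau. We also prove that the barrier always tends to zero as the length grows.

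## 1. Introduction

A transformer learning in-context Markov chains passes through a sequence of simple predictors. Its loss rests near that of the unigram estimator, drops to that of the bigram estimator, and continues to higher orders (Edelman et al., 2024). Varre et al. (2025) connected these pauses to the loss landscape. They constructed parameters $\theta_*^k$ that implement the $k$-gram estimator, and showed that the gradient there tends to zero as the sequence length and the weights grow. They suggested that curvature or gradient noise eventually ends each pause.

A small gradient is compatible with a gentle slope, a saddle or a local minimum. The strongest possible improvement of their theorem would give the last of these, at finite length. This leads to our question:

<p align="center"><i>Can a sub-n-gram hold training forever?</i></p>

The answer depends on the *leap*, the least number of older tokens that jointly carry information which the $k$-gram ignores. Our contributions are as follows.

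- In Section 3, we limit any strengthening of near-stationarity. For all ergodic sources and long sequences, the loss can be lowered by a constant after crossing a vanishing barrier. If the leap is at most two, and in particular if $n\le k+2$, there is no barrier.
- In Section 4, we construct priors of leap three under which the $k$-gram estimator is a suboptimal strict local minimum in function space. The bounds do not depend on the number of heads, the width or the weight norm. For $k\ge2$ the sources have $n=k+3$, which is optimal.
- As a consequence, we obtain a fixed prior on 8-grams over seven symbols for which gradient flow from small initialization never beats the unigram estimator.

### 1.1. Related Work

**Plateaus on in-context Markov chains.** Nichani et al. (2024) and Chen et al. (2024) prove that staged training forms induction heads. In both analyses the driving signal is a $\chi^2$-type mutual information, and the constant $\kappa$ in Section 3 is a quantity of the same kind. Muşat et al. (2025) determine the emergence time of an induction head in a three-parameter model, and Gibson et al. (2026) develop an effective theory of the unigram-to-bigram transition. These works concern plateaus that end.

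**Finite-length estimators.** D'Angelo et al. (2026) show that soft context matching interpolates between counting estimators, and that a beginning-of-sequence token supplies pseudo-counts. Our descent path uses their soft-matching estimator. Our counterexample places pseudo-counts in the data, through the classical Pólya urn (Blackwell and MacQueen, 1973).

**Spurious minima.** Fukumizu and Amari (2000) showed that the optimum of a small network can become a local minimum or a saddle of a larger one. Venturi et al. (2019) study spurious valleys and when width removes them, and Kim and Suzuki (2024) find no spurious local minima in a mean-field model of in-context regression. The closest negative results are those of Makkuva et al. (2024a,b): the marginal distribution of one fixed binary chain can be a bad local minimum of a weight-tied one-layer transformer. Their task is not in-context and their minima are in parameter space. We know of no earlier proof of a loss barrier around an in-context counting estimator.

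**Leap.** We borrow the term from Abbe et al. (2023). A quadratic cost that dominates a signal of order three or more is also familiar from tensor PCA (Ben Arous et al., 2020). Here the quadratic cost comes from the finite context.

## 2. Problem Setting

**Notation.** The alphabet $\Sigma$ is finite, and $e_a$ is the one-hot vector of $a\in\Sigma$. We write $x=(x_1,\dots,x_T)$ and $y=x_{T+1}$. A function of $x$ is *additive* if it is a sum of functions of one token. It is *quadratic* if it is a sum of functions of at most two tokens.

### 2.1. In-context $n$-grams

In an $n$-gram source, the first $n-1$ tokens have an arbitrary law, and each later token is drawn from a fixed kernel given the preceding $n-1$. A source $\tau$ is drawn from a prior and then generates $(x,y)$. The population loss of a predictor $p$ is
$$\mathcal L(p)=-\mathbb E\log p(y\mid x).$$
Our predictors can only copy tokens from $x$. We therefore omit from this expectation the outcomes in which $y$ does not occur in $x$. These outcomes have probability zero in Section 4.

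The *$k$-gram estimator* $\hat p_k(\cdot\mid x)$ is the empirical distribution of the tokens $x_i$, $k\le i\le T$, whose $k-1$ predecessors agree with those of position $T+1$.

### 2.2. The Simplified Transformer

We use the model of Varre et al. (2025), with one-hot embeddings and $m$ first-layer heads. Head $h$ has a value matrix $V_h$ and attention weights $\alpha^h$, the causal softmax of a trainable matrix $A_h\in\mathbb R^{T\times T}$. The model computes
$$r_i=\Big(e_{x_i},\ V_1\sum_{j\le i}\alpha^1_{ij}e_{x_j},\ \dots,\ V_m\sum_{j\le i}\alpha^m_{ij}e_{x_j}\Big),\qquad s_i(x)=\langle Qr_T,Kr_i\rangle,$$
and outputs
$$p(a\mid x)=\frac{\sum_{i:\,x_i=a}e^{s_i(x)}}{\sum_{i\le T}e^{s_i(x)}}.\tag{1}$$
We identify the parameters $\theta=(A_h,V_h,Q,K)$ with their predictor when writing $\mathcal L(\theta)$.

**Definition 2.1.** A *quadratic copying predictor* is a predictor of the form (1) with arbitrary real quadratic scores $s_1,\dots,s_T$.

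Each $r_i$ is additive, so this class contains the transformer for every $m$. It also contains the variants with other widths, learned token embeddings or positional embeddings.

**The sub-$n$-gram parameters.** Number the blocks of $r_i$ from $0$ to $m$, and let $E_{g,h}$ copy block $h$ to block $g$. Say that head $h$ is *active at scale $c$* if $V_h=I$ and $A_h$ equals $c$ at the entries $(i,\max(i-h,1))$ and zero elsewhere. In $\theta_*^k(c)$, the heads $h<k$ are active, the other heads have $V_h=0$ and arbitrary $A_h$, and
$$Q=\sqrt c\sum_{h=1}^{k-1}E_{h,h-1},\qquad K=\sqrt c\sum_{h=1}^{k-1}E_{h,h}.$$
An active head puts mass at most $Te^{-c}$ away from its target. Hence, with $x_j=x_1$ for $j\le0$,
$$\Big|s_i(x)-c\sum_{h=1}^{k-1}\mathbb 1\{x_{i-h}=x_{T+1-h}\}\Big|\le 2kcTe^{-c}.\tag{2}$$

### 2.3. The Leap of a Prior

Write a window of $n$ consecutive tokens as $(Z,U,Y)$. Here $Y$ is the last token, $U$ consists of the $k-1$ tokens before it, and $Z$ consists of the older tokens. For $J\subseteq\{k,\dots,n-1\}$, let $Z_J$ denote the tokens at the lags $J$ from $Y$.

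**Definition 2.2.** A prior is *regular* along an infinite set of lengths if, for almost every $\tau$, there is a law $\pi_\tau$ on windows such that, as $T\to\infty$ in that set:

1. the empirical distribution of the windows of $x$ converges to $\pi_\tau$ in probability;
2. the law of the window ending at $T+1$ converges to $\pi_\tau$ conditioned on some event of positive probability that depends only on $U$.

A set $J$ is *informative* if, with positive probability over $\tau$, the variables $Y$ and $Z_J$ are conditionally dependent given $U$ under this limit law. The *leap* $\ell$ is the least size of an informative set.

Every prior on ergodic aperiodic sources is regular along all lengths, whatever the initial laws. The conditioning in item 2 also admits periodic formats in which $U$ reveals the phase. If no set is informative, then $\ell=\infty$ and the older tokens carry no information.

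## 3. A Sufficient Condition for Leaving a Sub-$n$-gram

We first state what no improvement of near-stationarity can achieve.

**Theorem 3.1.** *Consider a regular prior with finite leap $\ell$, and let $m\ge n-1$. There are $\gamma>0$ and $\beta_T\to0$ such that the following holds for all large $T$ in the given set of lengths and all $c\ge2\log T$.*

*(a) Some continuous path from $\theta_*^k(c)$ lowers the loss by at least $\gamma$, and never exceeds the initial loss by more than $\beta_T$.*

*(b) If $\ell\le2$, the path can be chosen with non-increasing loss.*

The proof is in Appendix D. The path rewards matches at the lags of a smallest informative set with weight $t$. At infinite length, this changes the loss by $-\kappa t^\ell+O(|t|^{\ell+1})$ with $\kappa>0$. Finite length adds small linear and quadratic terms. For $\ell=1$ these are negligible. For $\ell=2$ the linear term can be made favorable by choosing the sign of $t$.

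Part (b) covers every regular prior of finite leap with $n\le k+2$. It also covers the usual Dirichlet priors for all $k<n$, because lag $k$ alone is informative on a nonempty open set of positive kernels.

For $\ell=3$, a small quadratic term can block this particular path. We now show that it can block all paths at once.

## 4. Permanent Plateaus at Leap Three

### 4.1. Constructing the Priors

We use five *labels* $\Lambda=\{1,\dots,5\}$ and two *neutral symbols* $\circ,\bullet$. A source $\tau=(\omega,\nu,\mu,\sigma)$ has three independent parts:

- a uniform word $\omega\in\Lambda^5$, together with a Dirichlet vector $\nu$ on $\Lambda$ whose parameters are the label counts of $\omega$, so that absent labels have mass zero;
- a vector $\mu=(\mu_\circ,\mu_\bullet,\mu_\Lambda)\sim\mathrm{Dir}(1,1,5)$;
- a uniform sign $\sigma\in\{\pm1\}$.

Put $v=\frac12\nu_1\nu_2(e_1-e_2)$. Its entries sum to zero, and $|v_a|\le\nu_a/2$.

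Certain positions are *slots*. The first seven slots hold $\circ,\bullet,\omega_1,\dots,\omega_5$. We call the five that hold $\omega$ the *seeds*, and we call all subsequent slots *late*. Given the past, a late slot $t$ holds $\circ$ with probability $\mu_\circ$, holds $\bullet$ with probability $\mu_\bullet$, and holds the label $a$ with probability
$$\mu_\Lambda\,(\nu_a+\sigma\chi_tv_a).\tag{3}$$
The layout of the slots and the feature $\chi_t\in\{-1,0,1\}$ depend on $k$.

**The case $k\ge2$.** The sequence consists of blocks of length $k+3$:
$$\text{input},\ \text{input},\ \text{input},\ \underbrace{\#,\dots,\#}_{k-1},\ \text{slot}.$$
In block $j\le7$, all three inputs equal a marker $\diamond_j$. In later blocks, the inputs are independent uniform signs $+$ or $-$, and $\chi_t$ is their product. There are 17 symbols.

Any $k+2$ consecutive tokens reveal the current position in the block. They also contain the inputs needed to generate the next token. The source is therefore an $n$-gram for every $n\ge k+3$.

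**The case $k=1$.** Every position is a slot, so there are seven symbols. Following von Neumann (1951), we read unbiased bits from pairs. Set $\eta(\circ,\bullet)=1$, $\eta(\bullet,\circ)=-1$, and $\eta=0$ on all other pairs. Let
$$\chi_t=\eta(x_{t-6},x_{t-5})\,\eta(x_{t-4},x_{t-3})\,\eta(x_{t-2},x_{t-1}).$$
This source is an $n$-gram for every $n\ge8$.

We denote the resulting prior by $\mathcal P_k$. It does not depend on $T$. A length $T$ is *admissible* if position $T+1$ is a late slot. For $k=1$, this means $T\ge7$. At admissible lengths, $\hat p_k$ is the empirical distribution of the symbols in the slots. Lemma A.1 shows that $\mathcal P_k$ is regular along these lengths and has leap exactly three.

### 4.2. Sub-$n$-grams Can Be Strict Local Minima

We measure the distance from the $k$-gram estimator by
$$\mathcal D(p)=\mathbb E_x\,\mathrm{KL}\big(\hat p_k(\cdot\mid x)\,\|\,p(\cdot\mid x)\big).$$
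If $\hat p_k$ were the Bayes predictor, we would have $\mathcal L(p)=\mathcal L(\hat p_k)+\mathcal D(p)$ for every $p$. Our main theorem says that nearby transformers satisfy this identity to leading order.

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. Under $\mathcal P_k$, for every $k\ge1$, every admissible $T$ and every quadratic copying predictor $p$ with $\mathcal D(p)\le T^{-10}/C$,*
$$\big|\mathcal L(p)-\mathcal L(\hat p_k)-\mathcal D(p)\big|\le C\,T^{21}\,\mathcal D(p)^{3/2}.$$

Set $b_T=T^{-42}/(32C^2)$. The theorem gives
$$\tfrac12\mathcal D(p)\le\mathcal L(p)-\mathcal L(\hat p_k)\le\tfrac32\mathcal D(p)\qquad\text{whenever }\mathcal D(p)\le8b_T.\tag{4}$$
This condition involves only the predictions. It continues to apply however far the weights drift.

**Corollary 4.2.** *Consider $\mathcal P_k$, an admissible $T$, and a transformer with any number of first-layer heads.*

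*(a) Let $\theta_t$ be a continuous path with $\mathcal D(\theta_0)\le b_T$ and $\mathcal L(\theta_t)\le\mathcal L(\theta_0)+b_T$ for all $t$. Then $\mathcal L(\theta_t)\ge\mathcal L(\hat p_k)$ for all $t$. If the loss is non-increasing, as under gradient flow, then also $\mathcal D(\theta_t)\le3\mathcal D(\theta_0)$ for all $t$.*

*(b) The condition $\mathcal D(\theta_0)\le b_T$ holds on a neighborhood of $\theta_*^k(c)$ whenever $c\ge C'\log T$, for an absolute constant $C'$. For $k=1$, it holds for arbitrary $A_h$ whenever, in operator norm,*
$$\|Q\|\,\|K\|\,\Big(1+\sum_h\|V_h\|^2\Big)\le b_T/2.$$

*(c) There is $\gamma>0$ such that, for $m\ge n-1$ and all large admissible $T$, some parameters have loss at most $\mathcal L(\hat p_k)-\gamma$.*

Together with Theorem 3.1, this locates the limit of the near-stationarity result. It can be strengthened to a permanent trap at leap three, for every $k$, and at no smaller leap. For $k\ge2$, regular priors with such traps at arbitrarily large lengths exist exactly when $n\ge k+3$. The barrier can be at least inverse polynomial in $T$, but it cannot stay bounded away from zero.

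### 4.3. Proof Sketch

If $v$ is replaced by zero, the slots form a Pólya urn and $\hat p_k$ is exactly the Bayes predictor. The signal in (3) carries a random sign $\sigma$, so it appears only through products of at least two features $\chi_t$. These products have degree at least six in the input bits.

Suppose that the relative scores of the label positions vary by at most $\delta$ as the bits vary. The scores are quadratic, so the log-odds between labels are polynomials of degree four in the bits, up to an error $O(\delta^3)$. These polynomials are orthogonal to the signal, and the predictor gains only $O(\delta^3)$. It remains to prove that $\delta\le\mathrm{poly}(T)\sqrt{\mathcal D(p)}$.

This is the main difficulty, because predictions do not determine attention. Positions with the same label can trade weight. For instance, the nonconstant quadratic scores
$$s_i=\sum_{j\ne i}\mathbb 1\{x_j=x_i\}\log\Big(1+\frac1{2i-2j}\Big)$$
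implement the unigram estimator exactly. This follows from the classical partial-fraction identity $\sum_{i\in I}\prod_{j\in I\setminus\{i\}}(1+(\lambda_i-\lambda_j)^{-1})=|I|$. If some position could give away all of its weight, its score could then be reshaped at almost no cost.

The random seeds prevent this. Suppose that a position gives its weight to one seed whenever their labels agree, and does the same for a second seed. Quadratic scores then force both seeds to double their weight when all three labels agree. The total is four, whereas the correct count is three. Lemma B.1 turns this observation into a uniform bound on $\delta$, using only sequences whose slots are almost all $\circ$. The urn gives these slot patterns inverse polynomial probability.

### 4.4. Extensions and Perspectives

**Averaging over lengths.** For $k=1$, Theorem 4.1 applies separately at every length from $7$ to $T$. If the average of the corresponding divergences is at most $8b_T/T$, then (4) holds at each length. Corollary 4.2(a) therefore holds for the averaged loss and divergence, with $b_T/T$ in place of $b_T$.

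**Limitations.** Our sources begin with a preamble. The definition of an $n$-gram allows this, but the convergence analysis of Varre et al. (2025) assumes a stationary start. Theorem 3.1 covers both cases, and we do not construct a stationary trap. The exponent $42$ is not optimized. For $k=1$, the threshold is sharp in the leap, while the cases $4\le n\le7$ remain open. Theorem 3.1 provides a descent path and does not assert that gradient flow follows it. Theorem 4.1 does not cover content-dependent attention in the first layer, MLPs, or several heads in the last layer.

## 5. Conclusion

Near-stationary sub-$n$-grams can be of two different kinds. If one or two older tokens are informative, there is a monotone way off the plateau. If three are needed, the plateau can be the floor of a suboptimal valley, and no number of first-layer heads removes it. The barrier disappears at infinite length, so an asymptotic analysis cannot detect it. Its exact order, and the time that stochastic gradient methods need to cross it, are natural next questions.

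## Supplementary Material

Appendix A collects the properties of $\mathcal P_k$, and Appendix B proves the rigidity lemma. Appendix C combines them to prove Theorem 4.1 and Corollary 4.2. Appendix D proves Theorem 3.1 and is independent of the others. In Appendices A–C, the length $T$ is admissible and all implicit constants are absolute.

## A. Properties of the Priors

**Lemma A.1.** *The prior $\mathcal P_k$ is regular along the admissible lengths and has leap three.*

*Proof.* Fix $\tau$. For $k\ge2$, the blocks after the seventh are i.i.d. The empirical law of the windows therefore converges to the average over the $k+3$ phases. Conditioning this average on $U=\#^{k-1}$ selects the phase of position $T+1$.

For $k=1$, the types $\circ,\bullet,\Lambda$ of the late slots are i.i.d. Each label depends only on the six preceding types and on fresh randomness. After an initial segment, the process is thus stationary and finitely dependent. This proves regularity in both cases.

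By (3), the conditional law of $Y$ depends on $Z_J$ only through $\mathbb E[\chi\mid U,Z_J]$, where $\chi$ is the feature of the last position. If $|J|\le2$, one of the three inputs or pairs is unobserved. On the event $\chi\ne0$, flipping that input or swapping that pair preserves the probability of the history and negates $\chi$. The conditional expectation is therefore zero, and $J$ is not informative.

For $k\ge2$, the lags $\{k,k+1,k+2\}$ determine $\chi$. For $k=1$, observing $\bullet$ at lags $1,3,5$ gives conditional expectation $\mu_\circ^3>0$. Since $v\neq0$ with positive probability, these sets are informative. ∎

Call a position in $\{1,\dots,T\}$ *free* if it is a seed, a late slot or a sign input. Let $\mathcal X$ be the product set in which seeds range over $\Lambda$, late slots over $\Lambda\cup\{\circ,\bullet\}$, and sign inputs over $\{+,-\}$. All other positions keep their deterministic values. A sequence in $\mathcal X$ is *valid* if each of its labels occurs at some seed.

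Let $B$ be the number of sign inputs, so that $B=0$ for $k=1$. Let $N_a$ count the slots holding $a$. Let $n_\circ,n_\bullet,n_\Lambda$ count the late slots of each type. The probability of $x$ is
$$P(x)=5^{-5}\,2^{-B}\;\mathbb E\big[\mu_\circ^{n_\circ}\mu_\bullet^{n_\bullet}\mu_\Lambda^{n_\Lambda}\big]\;\mathbb E\Big[\prod_{t\text{ late},\ x_t\in\Lambda}(\nu_{x_t}+\sigma\chi_tv_{x_t})\ \Big|\ \omega\Big].\tag{5}$$
It is positive exactly when $x$ is valid. The joint probability $P(x,a)$ of $x$ and $y=a$ is given by the same formula with slot $T+1$ included.

**Lemma A.2.** *If $x$ is valid and $q=n_\bullet+n_\Lambda\le3$, then $P(x)=\Omega(2^{-B}T^{-q-6})$.*

*Proof.* The first expectation in (5) equals
$$\frac{6!}{4!}\cdot\frac{n_\circ!\,n_\bullet!\,(n_\Lambda+4)!}{(n_\circ+q+6)!}.$$
This is at least $T^{-q-6}$, because $n_\circ+q+7\le T$. The second expectation is at least $2^{-3}\,\mathbb E[\prod_t\nu_{x_t}\mid\omega]\ge2^{-3}/(5\cdot6\cdot7)$. ∎

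We next group the valid sequences into cubes. Call a late slot $t$ *marked* if $\chi_t\ne0$ and either $t=T+1$, or $t\le T$ and $x_t\in\Lambda$. The feature of a marked slot is a product of three *bits*. These are its three signs when $k\ge2$, and the $\eta$-values of its three pairs when $k=1$. To *flip* a bit is to change the sign or swap the pair.

Flipping a bit of one marked slot changes neither the set of marked slots nor any other bit. For $k\ge2$ this is clear. For $k=1$, the six positions before a marked slot $t$ are neutral late slots. The window of an earlier label ends before them, and any later window that meets them contains the label at $t$.

The valid sequences thus split into Boolean *cubes*, the orbits under flips. On each cube, the labels, their positions and all counts $N_a$ are constant. Each token depends on at most one bit.

**Lemma A.3.** *Let $\Gamma(x,a)=P(x)\hat p_k(a\mid x)-P(x,a)$.*

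*(a) If $a\notin\Lambda$, then $\Gamma(x,a)=0$. Consequently $\sum_{a\in\Lambda}\Gamma(x,a)=0$.*

*(b) If $\mathcal C$ is a cube, $a\in\Lambda$, and $H$ is a polynomial of degree at most five in the bits of $\mathcal C$, then $\sum_{x\in\mathcal C}\Gamma(x,a)H(x)=0$.*

*Proof.* Let $N=7+n_\circ+n_\bullet+n_\Lambda$ be the number of slots. By (5) and the Dirichlet moment formula,
$$P(x,\circ)/P(x)=(1+n_\circ)/N=\hat p_k(\circ\mid x).$$
The same holds for $\bullet$. Symbols that cannot occupy a slot have probability zero under both laws. This proves (a).

Let $P_0$ be given by (5) with $v$ replaced by zero. For a label $a$, the same moment formula gives
$$\frac{P_0(x,a)}{P_0(x)}=\frac{5+n_\Lambda}{N}\cdot\frac{N_a}{5+n_\Lambda}=\hat p_k(a\mid x).$$
Hence $\Gamma(x,a)=\hat p_k(a\mid x)(P-P_0)(x)-(P-P_0)(x,a)$.

Now expand the product in (5). The term with no factor $\sigma$ gives $P_0$, and the terms of odd degree in $\sigma$ have mean zero. Each remaining nonzero term is a product of $\chi_t$ over at least two marked slots, times a coefficient that is constant on $\mathcal C$. Since $\hat p_k$ is also constant on $\mathcal C$, the function $\Gamma(\cdot,a)$ is a linear combination of monomials in at least six distinct bits. These monomials are orthogonal to $H$. ∎

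## B. Rigidity of Quadratic Scores

Fix a vector $w\in\{+,-\}^B$. The *default* value of a late slot is $\circ$, and the default values of the sign inputs are given by $w$. A *probe* is a valid sequence in which at most three non-seed free positions differ from their defaults. A predictor is *$\varepsilon$-accurate* if
$$\Big|\log\frac{p(a\mid x)}{p(b\mid x)}-\log\frac{N_a}{N_b}\Big|\le\varepsilon$$
for every probe $x$ and all labels $a,b$ occurring in it.

Let $\rho$ be the first seed, and put $f_i=s_i-s_\rho$. For a late slot $j$, write $\Delta_jf(x)=f(x^{j\leftarrow\bullet})-f(x^{j\leftarrow\circ})$, where the superscript replaces one token. For a sign input $j$, define $\Delta_j$ in the same way with $+$ and $-$.

**Lemma B.1.** *There is an absolute $\varepsilon_0>0$ such that every $\varepsilon$-accurate quadratic copying predictor with $\varepsilon\le\varepsilon_0$ satisfies*
$$|\Delta_jf_i(x)|=O(T\varepsilon)$$
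*for all $x\in\mathcal X$, all $i$ with $x_i\in\Lambda$, and all non-seed free positions $j\ne i$.*

*Proof.* We use two facts throughout. First, the difference of a quadratic function in one position is additive. The effect of changing one position on an additive function does not depend on the other positions. Second, if the label at $\rho$ occurs only once in a probe $x$, then for every label $a$ occurring in $x$,
$$e^{-\varepsilon}N_a\le\sum_{i:\,x_i=a}e^{f_i(x)}\le e^{\varepsilon}N_a.\tag{6}$$
In particular, $|f_l(x)|\le\varepsilon$ if the label at $l$ also occurs only once.

**Step 1: the effect of a late slot on a seed is nearly constant.** Fix a late slot $i$, a seed $l\ne\rho$ and a label $a$. The function
$$G_l(x)=f_l(x^{i\leftarrow a})-f_l(x^{i\leftarrow\circ})$$
is additive and does not depend on $x_i$. We claim that changing a free position $j'\notin\{i,l,\rho\}$ from a value $u$ to a value $u'$ changes $G_l$ by at most $4\varepsilon$.

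We may choose the other positions freely. Put two distinct labels outside $\{a,u,u'\}$ at $l$ and $\rho$. If $j'$ is not a late slot, fill the remaining seeds other than $j'$ with $a$. If $j'$ is a late slot, fill the three remaining seeds so that they hold exactly the labels in $\{a,u,u'\}$. Use defaults elsewhere. The four sequences with $x_i\in\{a,\circ\}$ and $x_{j'}\in\{u,u'\}$ are then probes, and the labels at $l$ and $\rho$ occur once in each. Thus $|f_l|\le\varepsilon$ on all four, which proves the claim.

Two probes differ in at most eleven positions. Hence, for each label $b\ne a$, there is a number $g_l(a,b)$, also depending on $i$, such that
$$G_l(x)=g_l(a,b)+O(\varepsilon)\quad\text{for all probes with }x_l=a,\ x_\rho=b.\tag{7}$$

**Step 2: at most one seed can absorb the weight of $i$.** Call a seed $l\ne\rho$ *good for $(a,b)$* if $e^{g_l(a,b)}\le5/3$. Take two distinct seeds $l,l'\ne\rho$. Let $x$ have $a$ at $l,l',i$, have $b$ at $\rho$, have a third label at the other seeds, and have defaults elsewhere. Put $x'=x^{i\leftarrow\circ}$. Both sequences are probes. With $g=\min(g_l(a,b),g_{l'}(a,b))$, equations (6) and (7) give
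$$3e^{\varepsilon}\ge e^{f_l(x)}+e^{f_{l'}(x)}\ge e^{g-O(\varepsilon)}\big(e^{f_l(x')}+e^{f_{l'}(x')}\big)\ge2e^{g-O(\varepsilon)}.$$
For small $\varepsilon_0$, this implies $e^g\le5/3$. So at least three of the four seeds other than $\rho$ are good for $(a,b)$.

**Step 3: the bound holds on clean sequences.** Now fix $i$ and $j$ as in the lemma, with $i$ either a seed or a late slot. Since $f_\rho=0$, we may assume $i\ne\rho$. Call $x$ *clean* if both sequences in the definition of $\Delta_jf_i(x)$ are probes in which the label $b=x_\rho$ occurs once and the label $a=x_i$ satisfies the following:

- if $i$ is a seed, then $a$ occurs once;
- if $i$ is late, then $a$ occurs exactly twice, at $i$ and at a seed $l$ that is good for $(a,b)$.

Let $\tilde x$ be either of these two probes. In the first case, $|f_i(\tilde x)|\le\varepsilon$. In the second case, $|f_l(\tilde x^{i\leftarrow\circ})|\le\varepsilon$, so (7) gives $f_l(\tilde x)=g_l(a,b)+O(\varepsilon)$. By (6),
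$$e^{f_i(\tilde x)}=2-e^{g_l(a,b)}+O(\varepsilon).$$
The main term is at least $1/3$ and is the same for both probes, so we may take logarithms and subtract. In both cases,
$$\Delta_jf_i(x)=O(\varepsilon)\quad\text{for every clean }x.\tag{8}$$

**Step 4: clean sequences test every coordinate.** Take a free position $j'\ne j$ and two distinct values $u,u'$ for it, which must be labels if $j'=i$. We construct two clean sequences that differ only at $j'$, where they take these values. All non-seed free positions outside $\{i,j'\}$ have their default values.

- *Case $j'\notin\{i,\rho\}$.* Choose distinct labels $a,b\notin\{u,u'\}$. Put $a$ at $i$ and $b$ at $\rho$. If $i$ is late, also put $a$ at a seed $l\ne j'$ that is good for $(a,b)$. Fill the remaining seeds other than $j'$ with labels different from $a,b$. If $j'$ is late, three seeds remain, and we include among them any labels in $\{u,u'\}$.
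- *Case $j'=\rho$.* Put a label $a\notin\{u,u'\}$ at $i$. If $i$ is late, also put $a$ at a seed that is good for both $(a,u)$ and $(a,u')$. Fill the remaining seeds with a fourth label.
- *Case $j'=i$.* Put a label $b\notin\{u,u'\}$ at $\rho$. If $i$ is late, put $u$ at a seed that is good for $(u,b)$, and $u'$ at a different seed that is good for $(u',b)$. Fill the remaining seeds with a fourth label.

Step 2 supplies the required good seeds in each case. By (8) and additivity, changing any one free position changes $\Delta_jf_i$ by $O(\varepsilon)$, as long as position $i$ keeps a label. Every $x\in\mathcal X$ with $x_i\in\Lambda$ can be reached from a clean sequence by at most $T$ such changes. ∎

## C. Proofs of Theorem 4.1 and Corollary 4.2

### C.1. Proof of Theorem 4.1

Write $\mathcal D=\mathcal D(p)$ and $\mathrm{KL}_x=\mathrm{KL}(\hat p_k(\cdot\mid x)\,\|\,p(\cdot\mid x))$.

**Small divergence implies accuracy.** Choose the default sign vector $w$ uniformly at random. Let $x$ be valid, with $q=n_\bullet+n_\Lambda\le3$. It is a probe exactly when its signs are within Hamming distance $3-q$ of $w$. This has probability at most $2^{-B}T^{3-q}$, which is $O(T^9P(x))$ by Lemma A.2. Therefore
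$$\mathbb E_w\sum_{x\text{ probe}}\mathrm{KL}_x=O(T^9\mathcal D).$$
Fix a vector $w$ for which the sum is at most its mean.

Let $\phi(s)=e^s-1-s\ge\min(s^2,1)/3$. For any label $a$ occurring in $x$,
$$\mathrm{KL}_x\ge\hat p_k(a\mid x)\,\phi\Big(\log\frac{p(a\mid x)}{\hat p_k(a\mid x)}\Big).$$
Indeed, summing the right side over the support of $\hat p_k$ gives at most $\mathrm{KL}_x$, and every term is nonnegative. Since $\hat p_k(a\mid x)\ge1/T$, the value of $\phi$ is $O(T^{10}\mathcal D)$ on every probe. If $\mathcal D\le T^{-10}/C$ and $C$ is large enough, then $p$ is $\varepsilon$-accurate with
$$\varepsilon=O\big(T^5\sqrt{\mathcal D}\big)\le\varepsilon_0.$$

**Rewriting the error.** By the definitions of $\mathcal L$, $\mathcal D$ and $\Gamma$,
$$\mathcal L(p)-\mathcal L(\hat p_k)-\mathcal D=\sum_{x,a}\Gamma(x,a)\log\frac{p(a\mid x)}{\hat p_k(a\mid x)},$$
where $x$ is valid and $\hat p_k(a\mid x)>0$. By Lemma A.3(a), only labels contribute, and we may add any function of $x$ to the logarithm. The error therefore equals
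$$\sum_x\ \sum_{a\in\Lambda:\,N_a>0}\Gamma(x,a)F_a(x),\qquad F_a(x)=\log\Big(\frac1{N_a}\sum_{i:\,x_i=a}e^{f_i(x)}\Big).\tag{9}$$

**Approximation on a cube.** Fix a cube, a point $\bar x$ in it, and a label $a$ occurring in $\bar x$. For each position $i$ holding $a$, put $\delta_i(x)=f_i(x)-f_i(\bar x)$. Each token depends on at most one bit, so $\delta_i$ is a polynomial of degree at most two in the bits.

Any point of the cube is obtained from $\bar x$ by at most $T$ changes of a sign or of a neutral symbol. The intermediate sequences lie in $\mathcal X$ and keep the label at $i$. Lemma B.1 gives
$$|\delta_i(x)|\le\delta,\qquad\text{where }\delta=O(T^2\varepsilon)=O\big(T^7\sqrt{\mathcal D}\big).$$

Let $\lambda_i\propto e^{f_i(\bar x)}$ be probability weights on the positions holding $a$. Then
$$F_a(x)-F_a(\bar x)=\log\sum_i\lambda_ie^{\delta_i(x)}.$$
The third derivative of $t\mapsto\log\sum_i\lambda_ie^{t\delta_i(x)}$ is a third central moment of a variable in $[-\delta,\delta]$. It is therefore at most $8\delta^3$ in absolute value. By Taylor's theorem,
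$$F_a(x)=F_a(\bar x)+\sum_i\lambda_i\delta_i+\frac12\Big[\sum_i\lambda_i\delta_i^2-\Big(\sum_i\lambda_i\delta_i\Big)^2\Big]+R_a(x),\qquad|R_a(x)|\le\tfrac43\delta^3.$$
All terms except $R_a$ have degree at most four in the bits. By Lemma A.3(b), they contribute zero to (9). Since $\sum_{x,a}|\Gamma(x,a)|\le2$, the absolute value of (9) is at most
$$\tfrac83\delta^3=O\big(T^{21}\mathcal D^{3/2}\big).\qquad∎$$

### C.2. Proof of Corollary 4.2

(a) By (4), the path satisfies $\mathcal L(\theta_t)\le\mathcal L(\hat p_k)+\frac52b_T$. Any point with $\mathcal D=8b_T$ has loss at least $\mathcal L(\hat p_k)+4b_T$. Since $\mathcal D$ is continuous in $\theta$, the path stays in $\{\mathcal D<8b_T\}$, where (4) gives $\mathcal L\ge\mathcal L(\hat p_k)$. If the loss is non-increasing, then
$$\tfrac12\mathcal D(\theta_t)\le\mathcal L(\theta_0)-\mathcal L(\hat p_k)\le\tfrac32\mathcal D(\theta_0).$$

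(b) Since $x_1\ne\#$, the positions with all $k-1$ matches in (2) are exactly the slots. At $\theta_*^k(c)$ we therefore have
$$p(a\mid x)\ge\hat p_k(a\mid x)\,\frac{\exp(-4kcTe^{-c})}{1+Te^{-c}},$$
and so $\mathcal D\le(4kc+1)Te^{-c}$. As $k\le T$, this is smaller than $b_T$ for $c\ge C'\log T$. Continuity gives the neighborhood. For $k=1$, use $\mathcal D\le2\max_{i,x}|s_i(x)|$ and $\|r_i\|^2\le1+\sum_h\|V_h\|^2$.

(c) By Lemma A.1, Theorem 3.1 applies. For large $c$, part (b) and (4) give $\mathcal L(\theta_*^k(c))\le\mathcal L(\hat p_k)+\frac32b_T$. The endpoint of the path in Theorem 3.1 has the required loss, after halving $\gamma$. ∎

## D. Proof of Theorem 3.1

Fix an informative set $J$ of size $\ell$. Let $c=c(T)\ge2\log T$ be an arbitrary sequence. The limits below do not depend on this sequence, so they hold uniformly over $c\ge2\log T$.

**The path.** At $\theta_*^k(c)$, the matrices $Q$ and $K$ ignore all blocks $h\ge k$. We may therefore move heads $k,\dots,n-1$ continuously until they are active at scale $c$, without changing any score. We then add $\sum_{h\in J}E_{h,h}$ continuously to $K$. This also changes no score, because $Qr_T$ vanishes in these blocks.

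Finally, we add $t\sum_{h\in J}E_{h,h-1}$ to $Q$. The scores become $s_i+t\xi_i$, where $s_i$ are the original scores and
$$\xi_i=\sum_{h\in J}\big\langle\text{block }h-1\text{ of }r_T,\ \text{block }h\text{ of }r_i\big\rangle\in[0,\ell].$$
The change in loss is $g_T(t)=\mathbb E\big[\mathbb 1\{y\text{ occurs in }x\}\,(\psi(t)-\psi_y(t))\big]$, where
$$\psi(t)=\log\frac{\sum_ie^{s_i+t\xi_i}}{\sum_ie^{s_i}},\qquad\psi_y(t)=\log\frac{\sum_{i:\,x_i=y}e^{s_i+t\xi_i}}{\sum_{i:\,x_i=y}e^{s_i}}.$$
Both are cumulant generating functions of variables in $[0,\ell]$. They are bounded by $\ell|t|$, and their first three derivatives are bounded in terms of $\ell$ alone. The same is true of $g_T$, up to a factor of two.

**The limit.** Subtract $c(k-1)$ from every $s_i$. By (2), each position $i\ge n$ whose $k-1$ predecessors match those of $T+1$ then has weight $e^{s_i}=1+o(1)$. All other positions have total weight $O(n)$. Moreover, uniformly for $i\ge n$,
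$$e^{t\xi_i}=\sum_{I\subseteq J}(e^t-1)^{|I|}\prod_{h\in I}\mathbb 1\{x_{i-h}=x_{T+1-h}\}+o(1).$$

Fix $\tau$, and let $(z,u,y)$ be the window ending at $T+1$. By regularity, with probability tending to one this window has positive mass under $\pi_\tau$ and the empirical law is close to $\pi_\tau$. Thus, up to errors that tend to zero in probability,
$$e^{\psi(t)}=\sum_{I\subseteq J}(e^t-1)^{|I|}\pi_\tau(z_I\mid u),\qquad e^{\psi_y(t)}=\sum_{I\subseteq J}(e^t-1)^{|I|}\pi_\tau(z_I\mid u,y).$$
Both sums lie in $[e^{-\ell|t|},e^{\ell|t|}]$. Call the first one $M(t)$. No proper subset of $J$ is informative, so under the limit law the two sums differ only in the term $I=J$. Bounded convergence gives
$$g_T(t)\to g(t)=-\mathbb E\log\Big(1+(e^t-1)^\ell\,\frac{\pi_\tau(Z_J\mid U,Y)-\pi_\tau(Z_J\mid U)}{M(t)}\Big),$$
where the expectation is over $\tau$ and the limit law of the last window. By the derivative bounds and the Arzelà–Ascoli theorem, $g_T\to g$ in $C^2$ on compact intervals.

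Since $M(t)=1+O(|t|)$ uniformly, we have $g(t)=-\kappa t^\ell+O(|t|^{\ell+1})$, with
$$\kappa=\mathbb E\big[\pi_\tau(Z_J\mid U,Y)-\pi_\tau(Z_J\mid U)\big]=\mathbb E\sum_{z_J}\big(\pi_\tau(z_J\mid U,Y)-\pi_\tau(z_J\mid U)\big)^2.$$
The second equality holds because $\pi_\tau(z_J\mid U)$ is the conditional mean of $\pi_\tau(z_J\mid U,Y)$ given $\tau$ and $U$. Since $J$ is informative, $\kappa>0$.

**Part (a).** Choose $t_0>0$ such that $g<0$ on $(0,t_0]$, and let $t$ run from $0$ to $t_0$. By uniform convergence, $\max_{[0,t_0]}g_T\to0$, and $g_T(t_0)\le g(t_0)/2<0$ for large $T$.

**Part (b).** If $\ell=1$, then $g'(0)=-\kappa$. For some $t_0>0$ and all large $T$, we have $g_T'\le-\kappa/2$ on $[0,t_0]$. The loss decreases along this interval by at least $\kappa t_0/2$.

If $\ell=2$, then $g''(0)=-2\kappa$. For some $t_0>0$ and all large $T$, we have $g_T''\le-\kappa$ on $[-t_0,t_0]$. Move $t$ from zero to $t_0$ if $g_T'(0)\le0$, and to $-t_0$ otherwise. By concavity, the loss decreases throughout, by a total of at least $\kappa t_0^2/2$. ∎
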